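# A Sharp Threshold for the Exceptional Weights of the Envelope Theorem in Vector Differential Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The set-valued envelope theorem of García and Melguizo Padial assumes that the $T$-optimal solutions have a differentiable selection and that a certain dual map is derivable. For separable parameter and objective spaces, we show that the first assumption already makes the perturbation map single-valued and differentiable at every parameter, unless $T$ belongs to an exceptional set covered by countably many Lipschitz hypersurfaces. We then study how rough this set can be. Consider $n+2\ge3$ objectives, $s\ge1$ real parameters, and selections of optimal values which are $k\ge1$ times differentiable. We prove that every $C^{1,\alpha}$ graph of normalized positive weights over the cube $[1,2]^n$ is contained in the exceptional set of some program if, and only if, $\alpha>nk/(nk+s)$. Above this threshold the program can be taken finite-dimensional and continuously differentiable. At each weight of the graph it satisfies all the hypotheses of the envelope theorem except dual derivability, and the conclusion fails at some parameter.

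Key words: Envelope Theorem; $T$-optimal Solution; Perturbation Map; Derivability; Lipschitz Hypersurface; Singular Set of a Convex Function.

## 1 Introduction

Envelope theorems describe how the optimal value of a program responds to its parameters. In vector optimization the optimal values form a set, and since the work of Tanino [1] their variation has been measured with set-valued derivatives. Balbás, Fernández and Jiménez Guerra [2] studied the $T$-optimal solutions, which minimize the composition of the objective with a positive operator $T$, and obtained an envelope theorem along a selection. García and Melguizo Padial [3] extended it to the whole set $\Phi_T(p)$ of $T$-optimal values. Their theorem keeps the existence of a differentiable selection as a hypothesis, and it also requires a dual map $\Psi_T$ to be derivable. This raises two questions. For which $T$ can $\Phi_T$ have such a selection and still be multivalued? For which $T$ can it then fail to be derivable?

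At a *fixed* parameter, multivaluedness is well understood. Zajíček proved that a monotone operator on a separable Banach space is single-valued outside countably many Lipschitz hypersurfaces [4]. For subdifferentials he showed that these can be taken to be d.c. hypersurfaces, that is, graphs of differences of convex functions [5]. In finite dimensions, Alberti [6] proved that $C^2$ hypersurfaces suffice up to a set of surface measure zero. Recently Fornasier, Klemenc and Scagliotti [7] and Klemenc and Scagliotti [8] obtained uniqueness of the optimal objective vector for almost every weight, with no assumption on the feasible set. These results do not control all parameters at once, because an uncountable union of exceptional sets is involved. For parametric problems, Topalova and Zlateva [9] obtain well-posedness on a residual set of parameters after a generic perturbation. Without a further hypothesis, every weight may give several optimal values at some parameter (Example 3.10).

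The purpose of this paper is to measure the effect of the selection hypothesis. We first show that, when the parameter and objective spaces are separable, a continuous selection forces single-valuedness at *all* parameters for every $T$ outside countably many Lipschitz hypersurfaces. For such $T$, the derivability of $\Phi_T$ obtained in [3] needs no assumption on $\Psi_T$.

Our main result shows how far this improvement can go. With $n+2\ge3$ objectives, $s$ real parameters and $k$ times differentiable selections, the critical exponent is
$$\alpha_*=\frac{nk}{nk+s}.$$
If $\alpha>\alpha_*$, derivability can fail at all the weights of any prescribed $C^{1,\alpha}$ graph over $[1,2]^n$. On the other hand, there is a $C^{1,\alpha_*}$ graph which is not contained in the exceptional set of any such program. The hypothesis of [3] corresponds to $k=1$, so the threshold is $1/2$ for three objectives and one parameter. In particular, one real parameter is enough to destroy the d.c. and $C^2$ descriptions of [5, 6].

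Several classical ideas enter the proofs. The covering argument combines the method of [4] with the countability argument behind Moore's triod theorem [10]. The construction stores digits in a Cantor set, as do the counterexamples to Sard's theorem which go back to Whitney [11]. The impossibility proof uses polynomial approximation on small cubes, in the manner of Yomdin [12], and Alexandrov's idea of comparing volumes of disjoint sets of subgradients.

Section 2 fixes the setting and collects three tools. Section 3 contains the covering result (Theorem 3.2), the construction (Theorem 3.4) and the matching obstruction (Theorem 3.6). The last two are combined in Theorem 3.7.

## 2 Notation and preliminaries

### 2.1 Statement of the problem

We work in the setting of [3]. Let $X,P,Y,Z$ be Banach spaces, with $Y$ ordered by a closed pointed cone, and let $W\neq\{0\}$ be a Banach lattice. Let $D\subset X$ be open, let $V\subset P$ be open and convex, and let $f:D\to Y$ and $g:D\times V\to Z$ be continuously Fréchet differentiable. For $p\in V$ consider
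$$\text{Min } f(x),\qquad x\in D,\quad g(x,p)=0. \tag{$1_p$}$$
The operators $T\in\mathfrak L(Y,W)$ under consideration are positive and surjective, with complemented kernel. A feasible point is *$T$-optimal* if $Tf$ attains there its least value on the feasible set. It is *regular* if $\partial_pg$ is surjective there and has complemented kernel. We put
$$\Phi_T(p)=\{f(x): x\text{ is a $T$-optimal regular solution of }(1_p)\}.$$
For any two such operators,
$$Ty\le Ty'\qquad\text{if } y\in\Phi_T(p),\ y'\in\Phi_{T'}(p). \tag{1}$$

A vector $v$ is *contingent* to a set $A$ at $x$ if $\liminf_{h\to0+}d(x+hv,A)/h=0$, and *adjacent* if the full limit is zero. A set-valued map is *derivable* at a point of its graph if all vectors contingent to the graph there are adjacent [13]. Fréchet differentiable single-valued maps are derivable.

Hypothesis 3.4 of [3] is the following.

**(H)** There is a Fréchet differentiable map $\gamma:V\to D$ such that $\gamma(p)$ is a $T$-optimal regular solution of $(1_p)$ for all $p\in V$.

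Under (H), Theorem 3.11 of [3] shows that $\Phi_T$ is derivable at a point of its graph, and computes the derivative, under two further conditions. The dual perturbation map $\Psi_T$ must be derivable at a corresponding point, and $T\Psi_T$ must be Fréchet differentiable at the parameter concerned.

We need $\Psi_T$ only when $x=(x',w)$ with $w\in P$, $g(x,p)=w-p$ and $0\notin V$. Then all $T$-optimal solutions are regular. By [3, Definitions 3.1 and 3.3], $\Psi_T(p)$ consists of the operators $\mathcal G\in\mathfrak L(P,Y)$ such that $T\mathcal G=\partial_w(Tf)(x)$ and $\pi_T\mathcal G(p)=\pi_Tf(x)$ for some $T$-optimal $x$, where $\pi_T$ is the projection onto $\operatorname{Ker}T$. Since $p\ne0$, the second equation places no restriction on $T\mathcal G$. Hence
$$T\Psi_T(p)=\{\partial_w(Tf)(x): x\text{ is a $T$-optimal solution of }(1_p)\}. \tag{2}$$

When $Y=\mathbb R^{n+2}$ has the usual order and $W=\mathbb R$, every positive operator is a positive multiple of
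$$T_t\,y=\sum_{i=1}^{n+1}t_iy_i+y_{n+2}$$
for a unique *weight* $t\in(0,\infty)^{n+1}$. We define $T_t$ by this formula for all $t\in\mathbb R^{n+1}$. Writing $\widehat y=-(y_1,\dots,y_{n+1})$, we have
$$(T_t-T_{t'})y=\langle t'-t,\widehat y\,\rangle. \tag{3}$$
Note that $y\neq y'$ and $T_ty=T_ty'$ imply $\widehat y\ne\widehat{y'}$.

### 2.2 Some tools on convex functions and polynomials

A *Lipschitz hypersurface* of a Banach space is a set $\{x+\lambda(x)e:x\in H\}$, where $H$ is a closed hyperplane, $e\notin H$, and $\lambda:H\to\mathbb R$ is Lipschitz. For $0<\alpha\le1$, we denote by $C^{1,\alpha}$ the space of bounded functions on $\mathbb R^n$ with bounded $\alpha$-Hölder gradient. The Lebesgue measure of a set $A$ is written $|A|$.

**Theorem 2.1** (Alberti [6]). *The points at which a convex function $h:\mathbb R^{n+1}\to\mathbb R$ is not differentiable can be covered by countably many $C^2$ hypersurfaces and a set of $n$-dimensional Hausdorff measure zero.*

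The next two facts are standard.

**Lemma 2.2.** *Let $\Gamma:\mathbb R^n\times\mathbb R^s\to\mathbb R$ be of class $C^1$, with $\Gamma(\cdot,p)-\frac12|\cdot|^2$ convex for every $p$. Then*
$$\Gamma^*(u,p)=\max_z\{\langle u,z\rangle-\Gamma(z,p)\}$$
*is of class $C^1$. The maximum is attained at $z$ if, and only if, $u=\nabla_z\Gamma(z,p)$, and then $\nabla\Gamma^*(u,p)=(z,-\nabla_p\Gamma(z,p))$.*

*Proof.* Strong convexity gives a unique maximizer $z(u,p)$, characterized by the stated equation. It also gives
$$|z(u',p')-z(u,p)|\le|u'-\nabla_z\Gamma(z(u,p),p')|,$$
so the maximizer is continuous. The increment of $\Gamma^*$ between two points lies between the two increments of $\langle u,z\rangle-\Gamma(z,p)$ obtained by freezing $z$ at the respective maximizers. The mean value theorem now gives the gradient formula. $\square$

**Lemma 2.3.** *There is a constant $C_0=C_0(s,k)$ with the following property. If a continuous function $h\ge0$ on a closed cube $Q\subset\mathbb R^s$ differs by at most $\beta$ from a polynomial of degree at most $k$, then*
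$$\max_Qh\le C_0\Big(\frac1{|Q|}\int_Qh+\beta\Big).$$

*Proof.* Let $q$ be the polynomial. By equivalence of norms and rescaling, $\max_Q|q|\le C|Q|^{-1}\int_Q|q|$ with $C=C(s,k)$. Now use $|q|\le h+\beta$ and $h\le|q|+\beta$. $\square$

## 3 Analysis of the exceptional weights

**Definition 3.1.** *We denote by $\mathfrak E_0$ the set of operators $T$ such that $\Phi_T$ has a continuous selection on $V$ and $\Phi_T(p)$ has more than one point for some $p\in V$. For an integer $k\ge1$, the set $\mathfrak E_k$ is defined in the same way, with a selection which is $k$ times Fréchet differentiable on $V$. When $Y=\mathbb R^{n+2}$ and $W=\mathbb R$, the sets of exceptional weights are $E_k=\{t:T_t\in\mathfrak E_k\}$.*

If $T$ satisfies (H) and $T\notin\mathfrak E_1$, then $\Phi_T=f\circ\gamma$ is single-valued and Fréchet differentiable on all of $V$. Thus the envelope theorem of [3] concerns a multivalued map only when $T\in\mathfrak E_1\subset\mathfrak E_0$. We first show that these sets are small.

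**Theorem 3.2.** *Let $P$ and $Y$ be separable.*

*(i) The set $\mathfrak E_0$ is covered by countably many Lipschitz hypersurfaces of $\mathfrak L(Y,W)$.*

*(ii) If $Y=\mathbb R^{n+2}$ and $W=\mathbb R$, then $E_0$ is covered by countably many Lipschitz hypersurfaces of $\mathbb R^{n+1}$. For two objectives, $E_0$ is countable.*

*Proof.* Statement (i). For $T\in\mathfrak E_0$ choose a continuous selection $\varphi_T$, a parameter $p_T$, and a point $y_T\in\Phi_T(p_T)\setminus\{\varphi_T(p_T)\}$. Fix a countable base of $V$ and a countable dense subset of $Y$. There are a member $U\ni p_T$ of the former and points $a\ne b$ of the latter such that, with $e=b-a$,
$$\|y_T-b\|\le\|e\|/4,\qquad \|\varphi_T(p)-a\|\le\|e\|/4\quad\text{for all }p\in U.$$
It suffices to cover the class of operators which share one triple $(U,a,b)$.

Let $T,T'$ belong to this class and put $d=y_T-\varphi_{T'}(p_T)$. Then $\|d-e\|\le\|e\|/2$, and (1) gives $Td\le0\le T'd$. Take a positive $w^*\in W^*$ of norm one and define $\ell(R)=w^*(Re)$ on $\mathfrak L(Y,W)$, so that $\|\ell\|=\|e\|$. From $w^*((T-T')d)\le0$, and the same argument with $T$ and $T'$ interchanged, we obtain
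$$|\ell(T-T')|\le\tfrac12\|\ell\|\,\|T-T'\|.$$
Choose $R_0$ of norm one with $\ell(R_0)\ge\frac34\|\ell\|$. Write $T=R+\lambda R_0$ and $T'=R'+\lambda'R_0$ with $R,R'\in\operatorname{Ker}\ell$. The last inequality gives $|\lambda-\lambda'|\le2\|R-R'\|$. So the class is the graph of a real Lipschitz function on a subset of $\operatorname{Ker}\ell$, and such a function has a Lipschitz extension to $\operatorname{Ker}\ell$.

Statement (ii). Form the classes using $\widehat y_T$ and $\widehat\varphi_T$, with $a,b\in\mathbb Q^{n+1}$. By (3), two weights in one class satisfy $|\langle t-t',e\rangle|\le\frac12|e||t-t'|$, and we conclude as before. For $n=0$ this inequality forces $t=t'$. $\square$

From here through Remark 3.9, $n,s,k$ are positive integers, $P=\mathbb R^s$, $Y=\mathbb R^{n+2}$ and $W=\mathbb R$. We write
$$\alpha_*=\frac{nk}{nk+s},\qquad I=[1,2]^n,\qquad S_\psi=\{(z,\psi(z)):z\in I\}.$$

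The construction rests on representing $\psi$ as the lower envelope of a family of d.c. functions which depends smoothly on $s$ parameters.

**Proposition 3.3.** *Let $\alpha_*<\alpha\le1$ and $\psi\in C^{1,\alpha}$. There exist $\Gamma_0,\Gamma_1:\mathbb R^n\times\mathbb R^s\to\mathbb R$ such that, for $i=0,1$:*

*(i) $\Gamma_i(\cdot,p)-\frac12|\cdot|^2$ is convex for every $p$;*

*(ii) the derivatives $\partial_p^\nu\Gamma_i$ for $|\nu|\le k+1$, and $\partial_p^\nu\nabla_z\Gamma_i$ for $|\nu|\le k$, exist and are jointly continuous;*

*(iii) $\Gamma_0(z,p)-\Gamma_1(z,p)\ge\psi(z)$ everywhere, and for every $z\in I$ equality holds at some $p\in[1,2]^s$.*

*Proof.* Step 1: the scales. Fix $\theta\in(\alpha_*,\alpha)$, so that $(1-\theta)nk/s<\theta$. For a large number $x$ put
$$N=2\lceil x^\theta\rceil,\quad M=\lceil x^{1-\theta}\rceil,\quad B=NM,\quad R=\lceil M^{n/s}\rceil,\quad\rho=\frac1{3R}.$$
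As $x\to\infty$, the numbers $B$, $N$ and $\rho^{-k}$ have orders $x$, $x^\theta$ and $x^{(1-\theta)nk/s}$. We may therefore fix $x$ so that
$$q:=NB^{-\alpha}<1,\qquad B^{-\alpha}\rho^{-k}<1,\qquad B^{-1-\alpha}\rho^{-k-1}<1. \tag{4}$$
The third inequality follows from the second, which implies $\rho^{-1}<B$. Put $r_j=B^{-j}$. The constants below may depend on all these choices and on $\psi$, but not on $j$ or on the words introduced next.

Step 2: the coding. Split $\{0,\dots,B-1\}$ into sets $\mathcal D_1,\dots,\mathcal D_M$ of $N$ elements, each invariant under $d\mapsto B-1-d$. This is possible because $N$ is even. Consider words $\omega=(\omega_1,\dots,\omega_j)$ with letters in $\{1,\dots,M\}^n$. Write $|\omega|=j$, and let $\omega^-$ be $\omega$ without its last letter. Define
$$\mathcal L_{\omega,i}=\Big\{1+\sum_{l=1}^jd_lr_l:\ d_l\in\mathcal D_{\omega_l(i)}\Big\},\qquad K_\omega=\prod_{i=1}^n\big(\mathcal L_{\omega,i}+[0,r_j]\big),$$
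and $K_\omega^+=K_\omega+[-r_j,r_j]^n$. The set $\mathcal L_{\omega,i}$ has $N^j$ points, at mutual distances at least $r_j$. Expansion in base $B$ gives, for each $z\in I$, an infinite word such that $z\in K_\omega$ for all its initial segments $\omega$.

We also attach to each word a closed cube $Q_\omega\subset\mathbb R^s$ of side $\rho^{|\omega|}$ and a smooth function $\chi_\omega:\mathbb R^s\to[0,1]$. Start with $Q_\emptyset=[1,2]^s$ and $\chi_\emptyset=1$. Divide $Q_\omega$ into $R^s\ge M^n$ congruent subcubes, and assign a different one to each letter $a$. Let $Q_{\omega a}$ be concentric with that subcube, with one third of its side. Take $\chi_{\omega a}$ equal to one on $Q_{\omega a}$ and supported in the interior of the subcube. By rescaling a fixed function we may ensure
$$|\partial^\nu\chi_\omega|\le C_\nu\,\rho^{-|\nu||\omega|}. \tag{5}$$
Different words of the same length have disjoint supports, and $\chi_{\omega^-}=1$ on the support of $\chi_\omega$.

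Step 3: the convex blocks. Let $\vartheta$ be the continuous probability density which equals $1/4$ on $[-1,2]$, vanishes outside $(-2,3)$, and is affine on the two remaining intervals. For $|\omega|=j$ put
$$m_{\omega,i}(x)=\frac1{N^jr_j}\sum_{y\in\mathcal L_{\omega,i}}\vartheta\Big(\frac{x-y}{r_j}\Big),\qquad h_\omega(z)=\sum_{i=1}^n\int(z_i-x)_+\,m_{\omega,i}(x)\,dx.$$
The function $h_\omega$ is convex and $C^2$. Its Hessian is diagonal, with entries $m_{\omega,i}(z_i)$. Since $q^jN^{-j}=r_j^\alpha$,
$$q^j\nabla^2h_\omega\ge\tfrac14r_j^{\alpha-1}\,\mathrm{Id}\quad\text{on }K_\omega^+. \tag{6}$$

For $j\ge1$, group the points of $\mathcal L_{\omega,i}$ according to their first $j-1$ digits. This gives
$$m_{\omega,i}-m_{\omega^-,i}=N^{1-j}\sum_{y\in\mathcal L_{\omega^-,i}}\mu_y,$$
where $\mu_y$ is the difference of two probability densities supported in $[y-2r_{j-1},y+3r_{j-1}]$. By the symmetry of the digit sets, both have mean $y+r_{j-1}/2$. Hence the first and second primitives of $\mu_y$, taken from $-\infty$, vanish outside that interval. They are bounded by $1$ and $5r_{j-1}$, respectively. No point lies in more than six of these intervals. Therefore $G_\omega:=q^j(h_\omega-h_{\omega^-})$ satisfies
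$$|G_\omega|\le Cr_j^{1+\alpha},\qquad|\nabla G_\omega|\le Cr_j^\alpha. \tag{7}$$

Step 4: the decomposition of $\psi$. Let $L$ be a Hölder constant of $\nabla\psi$. Let $\varrho_r$ be the rescalings of a smooth even probability density supported in the unit ball. Put $\psi_j=\psi*\varrho_{r_j}+3Lr_j^{1+\alpha}$. Then
$$2Lr_j^{1+\alpha}\le\psi_j-\psi\le4Lr_j^{1+\alpha},\qquad|\nabla\psi_j-\nabla\psi|\le Lr_j^\alpha,\qquad\|\nabla^2\psi_j\|\le Cr_j^{\alpha-1}.$$
Thus $\Delta_j:=\psi_{j-1}-\psi_j\ge0$ and $\psi=\psi_0-\sum_{j\ge1}\Delta_j$.

For $|\omega|=j\ge1$ choose a smooth function $\eta_\omega:\mathbb R^n\to[0,1]$, equal to one on $K_\omega$ and supported in $K_\omega^+$, with $\|\nabla^l\eta_\omega\|\le Cr_j^{-l}$ for $l=1,2$. It is obtained by mollifying the indicator of $K_\omega+[-r_j/2,r_j/2]^n$. Then $F_\omega:=\eta_\omega\Delta_j$ satisfies
$$\|\nabla^lF_\omega\|\le C_1r_j^{1+\alpha-l},\qquad l=0,1,2. \tag{8}$$

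Step 5: the two functions. Choose constants with $2A_0\ge1+\sup\|\nabla^2\psi_0\|$ and $(1-q)A_1\ge4C_1$, and define
$$\Gamma_0(z,p)=A_0|z|^2+A_1\Big(h_\emptyset(z)+\sum_{\omega\ne\emptyset}\chi_\omega(p)G_\omega(z)\Big),$$
$$\Gamma_1(z,p)=\Gamma_0(z,p)-\psi_0(z)+\sum_{\omega\ne\emptyset}\chi_\omega(p)F_\omega(z).$$
At each $p$, at most one word of each length contributes. By (4), (5), (7) and (8), both series converge uniformly together with the derivatives listed in (ii). This proves (ii).

To prove (i), fix $p$. The words with $\chi_\omega(p)\ne0$ are among the initial segments $\omega^0,\omega^1,\dots$ of one infinite word. The numbers $\chi_j=\chi_{\omega^j}(p)$ satisfy $1=\chi_0\ge\chi_1\ge\dots\ge0$. Summation by parts gives
$$h_\emptyset+\sum_{j=1}^l\chi_jG_{\omega^j}=\sum_{j=0}^{l-1}(\chi_jq^j-\chi_{j+1}q^{j+1})h_{\omega^j}+\chi_lq^lh_{\omega^l}.$$
The coefficient of $h_{\omega^j}$ is at least $(1-q)\chi_jq^j$. By (6) and (8), each function $(1-q)A_1q^jh_{\omega^j}+F_{\omega^j}$ is convex. So the truncations of $\Gamma_0$ and $\Gamma_1$ at length $l$ satisfy (i), and so do their limits.

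Finally,
$$\Gamma_0(z,p)-\Gamma_1(z,p)-\psi(z)=\sum_{j\ge1}\Big(1-\sum_{|\omega|=j}\chi_\omega(p)\eta_\omega(z)\Big)\Delta_j(z)\ge0.$$
Given $z\in I$, take its infinite word from Step 2, and let $p$ be the common point of the corresponding nested cubes $Q_\omega$. Then all the terms vanish, which proves (iii). $\square$

**Theorem 3.4.** *Let $\alpha_*<\alpha\le1$, and let $\psi\in C^{1,\alpha}$ be positive on $I$. There is a program $(1_p)$ with $D=X=\mathbb R^{2n+1+s}$, $V=(0,\infty)^s$, $f$ of class $C^1$, and $g$ linear with both partial differentials surjective, such that for every $t\in S_\psi$ the operator $T=T_t$ has the following properties.*

*(i) Hypothesis (H) holds, with $\gamma$ and $f\circ\gamma$ of class $C^k$.*

*(ii) The map $T\Psi_T$ is single-valued and of class $C^k$ on $V$.*

*(iii) For some $p_0\in V$, the map $\Phi_T$ is not derivable at $(p_0,f(\gamma(p_0)))$.*

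*In particular, $S_\psi\subset E_k$.*

*Proof.* Let $\Theta=\{0\}\cup\{4^{-i}:i\ge1\}$, and let $\zeta:\mathbb R\to[0,\infty)$ be smooth with zero set $\Theta$. Write $x=(u_0,u_1,\theta,w)\in\mathbb R^n\times\mathbb R^n\times\mathbb R\times\mathbb R^s$ and $\lambda=\sin^2\theta$. With $\Gamma_0,\Gamma_1$ as in Proposition 3.3, put $g(x,p)=w-p$ and
$$f(x)=(1-\lambda)\big(-u_0,\,0,\,\Gamma_0^*(u_0,w)\big)+\lambda\big(-u_1,\,-1,\,\Gamma_1^*(u_1,w)\big)+\big(0,0,\zeta(\lambda)\big).$$
By Lemma 2.2, $f$ is of class $C^1$.

Fix $t=(z,\psi(z))\in S_\psi$ and put $\Delta(p)=\Gamma_0(z,p)-\Gamma_1(z,p)-\psi(z)\ge0$. For feasible $x$, the definition of $\Gamma_i^*$ gives
$$Tf(x)\ge-\Gamma_0(z,p)+\lambda\Delta(p)+\zeta(\lambda)\ge-\Gamma_0(z,p).$$
By Lemma 2.2, equality holds throughout exactly when $u_0=\nabla_z\Gamma_0(z,p)$ and one of the following occurs:

- $\lambda=0$;
- $\lambda\in\Theta\setminus\{0\}$, $\Delta(p)=0$ and $u_1=\nabla_z\Gamma_1(z,p)$.

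These points are therefore the $T$-optimal solutions.

Statement (i). Take $\gamma(p)=(\nabla_z\Gamma_0(z,p),0,0,p)$. Then
$$f(\gamma(p))=\big(-\nabla_z\Gamma_0(z,p),\ 0,\ \langle\nabla_z\Gamma_0(z,p),z\rangle-\Gamma_0(z,p)\big).$$
Both maps are of class $C^k$.

Statement (ii). At a $T$-optimal solution, Lemma 2.2 gives
$$\nabla_w(Tf)=-\nabla_p\Gamma_0(z,p)+\lambda\nabla\Delta(p).$$
If $\lambda\neq0$, then $p$ minimizes $\Delta$, so the last term always vanishes. By (2), $T\Psi_T(p)=-\nabla_p\Gamma_0(z,p)$, which is of class $C^k$.

Statement (iii). Choose $p_0\in[1,2]^s$ with $\Delta(p_0)=0$, and put $y_0=f(\gamma(p_0))$. Then $\Phi_T(p_0)=y_0+\Theta e$ for a vector $e$ with $e_{n+1}=-1$. Hence $(0,e)$ is contingent to the graph of $\Phi_T$ at $(p_0,y_0)$.

The $(n+1)$-th coordinate of $y_0$ is zero, and that of every point of every $\Phi_T(p)$ belongs to $-\Theta$. If $(0,e)$ were adjacent, the steps $h_i=2\cdot4^{-i}$ would give numbers $\lambda_i\in\Theta$ with $\lambda_i/h_i\to1$. But none of these quotients lies in $(1/2,2)$. $\square$

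We now show that $\alpha_*$ cannot be lowered or attained. From now on $r_j=2^{-j^2}$. For $0<\alpha<1$ consider the Weierstrass-type function
$$\sigma_\alpha(z)=2-c_0\sum_{j\ge1}r_j^{1+\alpha}\sum_{i=1}^n\cos(2\pi z_i/r_j),$$
where $c_0>0$ is so small that $|\sigma_\alpha-2|\le1$ and $|\nabla\sigma_\alpha|\le1$. Put
$$\mathcal R(z,z')=\sigma_\alpha(z')-\sigma_\alpha(z)-\langle\nabla\sigma_\alpha(z),z'-z\rangle,$$
and define the lattices $\Lambda_j^{+1}=r_j\mathbb Z^n$ and $\Lambda_j^{-1}=r_j(\mathbb Z+\frac12)^n$.

**Proposition 3.5.** *The function $\sigma_\alpha$ belongs to $C^{1,\alpha}$, and the following statements hold.*

*(i) There is $c_1>0$ such that, for all large $j$ and $\varsigma=\pm1$, we have $\varsigma\mathcal R(z,z')\ge c_1r_j^{1+\alpha}$ whenever $d(z,\Lambda_j^\varsigma)\le r_j/12$ and $r_j/24\le|z'-z|\le r_j/12$.*

*(ii) For every $C^2$ hypersurface $\Sigma\subset\mathbb R^{n+1}$, the set $\{z:(z,\sigma_\alpha(z))\in\Sigma\}$ is Lebesgue null.*

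*(iii) Every convex function $h:\mathbb R^{n+1}\to\mathbb R$ is differentiable at $(z,\sigma_\alpha(z))$ for almost every $z$.*

*Proof.* We have
$$|\nabla\sigma_\alpha(z+v)-\nabla\sigma_\alpha(z)|\le C\sum_jr_j^\alpha\min\{1,|v|/r_j\}\le C'|v|^\alpha,$$
so $\sigma_\alpha\in C^{1,\alpha}$.

Statement (i). On the segment from $z$ to $z'$, each cosine in the $j$-th term, multiplied by $\varsigma$, is at least $1/2$. So this term contributes at least $c_0\pi^2r_j^{\alpha-1}|z'-z|^2$ to $\varsigma\mathcal R$. The earlier terms contribute $O(r_{j-1}^{\alpha-1}r_j^2)$ and the later ones $O(r_{j+1}^\alpha r_j)$. Both errors are $o(r_j^{1+\alpha})$.

Statement (ii). Suppose that the set contains one of its density points, $z_0$. Then $\Sigma$ and the graph of $\sigma_\alpha$ have the same tangent hyperplane over $z_0$, so $\Sigma$ is locally the graph of a $C^2$ function. That function has the same value and gradient as $\sigma_\alpha$ at almost every nearby point of the set. Hence $|\mathcal R(z,z')|\le C|z-z'|^2$ for all $z,z'$ in a set of density one at $z_0$.

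For large $j$, this set contains a point $z$ within $r_j/12$ of a point of $\Lambda_j^{+1}$ nearest to $z_0$. It also contains a point $z'$ with $r_j/24\le|z'-z|\le r_j/12$. Then (i) gives $c_1r_j^{1+\alpha}\le Cr_j^2$, which is false for large $j$.

Statement (iii). This follows from (ii) and Theorem 2.1. $\square$

**Theorem 3.6.** *Let $\sigma=\sigma_{\alpha_*}$. No program $(1_p)$ with $P=\mathbb R^s$ and $Y=\mathbb R^{n+2}$ satisfies $S_\sigma\subset E_k$, whatever the spaces $X$ and $Z$.*

*Proof.* Assume that $S_\sigma\subset E_k$. For $z\in I$ write $t_z=(z,\sigma(z))$ and $T_z=T_{t_z}$, so that $|t_{z'}-t_z|\le\sqrt2|z'-z|$. Fix a $k$ times differentiable selection $\varphi_z$ of $\Phi_{T_z}$ and put $a_z=\widehat\varphi_z$. By (1) and (3),
$$H_{z,z'}(p):=\langle t_{z'}-t_z,a_{z'}(p)-a_z(p)\rangle=T_z(\varphi_{z'}(p)-\varphi_z(p))+T_{z'}(\varphi_z(p)-\varphi_{z'}(p)), \tag{9}$$
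and both terms on the right are nonnegative.

The proof has three parts. We first make the data uniform on almost all of a cube. We then attach a cylinder of slopes to each oscillation of $\sigma$. Finally, we count these cylinders by volume.

**Part I.** We claim that there are closed cubes $J\subset I$ and $U\subset V$, points $a\ne b$ in $\mathbb R^{n+1}$, and a set $J'\subset\operatorname{int}J$ of full measure in $J$, with the following property. With $\kappa=|b-a|/50$, each $z\in J'$ admits $p_z\in U$ and $y_z\in Y$ such that
$$|\widehat y_z-b|\le\kappa,\qquad T_zy_z=T_z\varphi_z(p_z),\qquad T_{z'}\varphi_{z'}(p_z)\le T_{z'}y_z\quad(z'\in I), \tag{10}$$
$$|a_z(p)-a|\le\kappa\quad(p\in U). \tag{11}$$

For every $z\in I$ choose $p_z^0$ and $y_z^0\in\Phi_{T_z}(p_z^0)\setminus\{\varphi_z(p_z^0)\}$. Then $\widehat{y_z^0}\ne a_z(p_z^0)$. So there are rational points $a\ne b$, a closed cube $U\subset V$ with rational vertices, and an integer $l_0$ such that
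$$p_z^0\in U,\qquad|\widehat{y_z^0}-b|\le\kappa,\qquad|y_z^0|\le l_0,\qquad |a_z-a|\le\kappa\ \text{ and }\ |\varphi_z|\le l_0\ \text{ on }U.$$
There are countably many choices of $(a,b,U,l_0)$. By Baire's theorem, one of them serves for a set $J_0$ whose closure contains a cube $J$.

Given $z\in J$, take $z_i\in J_0$ with $z_i\to z$. Passing to a subsequence, we may assume that $(p_{z_i}^0,y_{z_i}^0)$ converges to some $(p_z,y_z)$. By (1),
$$T_{z'}\varphi_{z'}(p_{z_i}^0)\le T_{z'}y_{z_i}^0,\qquad T_{z_i}y_{z_i}^0\le T_{z_i}\varphi_z(p_{z_i}^0).$$
Letting $i\to\infty$ gives (10).

For rational $p\in U$ and integers $l\ge l_0$, consider the finite convex functions
$$h_{p,l}(t)=\sup\{-T_t\varphi_{z'}(p):z'\in I,\ |\varphi_{z'}(p)|\le l\},\qquad t\in\mathbb R^{n+1}.$$
By (1), $a_z(p)\in\partial h_{p,l}(t_z)$ whenever $|\varphi_z(p)|\le l$. Let $J'$ be the set of $z\in\operatorname{int}J$ such that all these functions are differentiable at $t_z$. It has full measure by Proposition 3.5(iii). For $z\in J'$ and large $l$, the subgradients $a_{z_i}(p)$ converge to $\nabla h_{p,l}(t_z)=a_z(p)$. This proves (11) for rational $p$, and hence for all $p\in U$ by continuity.

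**Part II.** For $z\in J'$ put $e_z=\widehat y_z-a_z(p_z)$, so that $|e_z-(b-a)|\le2\kappa$. Define
$$\Omega_z(t)=\sup_{z'\in J'}T_t\big(\varphi_z(p_z)-\varphi_{z'}(p_z)\big),\qquad t\in\mathbb R^{n+1}.$$
By (1) and (11), $\Omega_z$ is convex and $2\kappa$-Lipschitz, and $\Omega_z(t_z)=0$. At $t=t_{z'}$ the supremum is attained at $z'$. Thus (3), (9) and (10) give
$$\langle e_z,t_{z'}-t_z\rangle\le\Omega_z(t_{z'})\le H_{z,z'}(p_z)\qquad(z'\in J'). \tag{12}$$
By continuity, the first inequality holds for all $z'\in J$.

Let $\nu_z=(-\nabla\sigma(z),1)$, and write $e_z=(\xi_z,0)+\lambda_z\nu_z$ with $\xi_z\in\mathbb R^n$ and $\lambda_z\in\mathbb R$. With $v=z'-z$,
$$\langle e_z,t_{z'}-t_z\rangle=\langle\xi_z,v\rangle+\lambda_z\mathcal R(z,z').$$
By (12) this is at most $2\sqrt2\kappa|v|$. Letting $v\to0$ gives $|\xi_z|\le3\kappa$. Since $|e_z|\ge48\kappa$ and $|\nu_z|\le\sqrt2$, we obtain $|\lambda_z|\ge16\kappa$. All the numbers $\lambda_z$ are within $2\kappa$ of the last coordinate of $b-a$, so they have a common sign $\varsigma$.

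The function
$$w_z(v)=\Omega_z\big(t_z+(v,\langle\nabla\sigma(z),v\rangle)\big)-\langle\xi_z,v\rangle$$
is convex on $\mathbb R^n$ and vanishes at $0$. The Lipschitz bound on $\Omega_z$ gives
$$\big|\Omega_z(t_{z'})-\langle\xi_z,v\rangle-w_z(v)\big|\le2\kappa|\mathcal R(z,z')|. \tag{13}$$

Let $j$ be large, and write $r=r_j$ and $\varepsilon=r^{\alpha_*}$. Call $z\in J'$ a *centre* if $d(z,\Lambda_j^\varsigma)\le r/12$ and the closed ball of radius $r/12$ about $z$ lies in $J$. For a centre, (12), (13) and Proposition 3.5(i) give $w_z(v)\ge14\kappa c_1r\varepsilon$ on the whole sphere $|v|=r/12$. Put $c_2=\kappa c_1$. By convexity,
$$w_z(v)\ge4c_2\varepsilon|v|\qquad\text{for }|v|\ge r/12.$$

Now let $z$ be a centre and $z'\in J'$ with $|v|\ge r/12$, and put $\tau=\varsigma\mathcal R(z,z')$. From (12) and (13), for every $\beta\in[2\kappa,4\kappa]$,
$$H_{z,z'}(p_z)-\langle\xi_z,v\rangle\ge\max\big\{|\lambda_z|\tau,\ 4c_2\varepsilon|v|-2\kappa|\tau|\big\}\ge\beta\tau+2c_2\varepsilon|v|.$$
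For the last inequality, use the second entry of the maximum if $\tau\le0$, and the average of the two entries if $\tau>0$. Consequently, every point $x$ of the cylinder
$$\mathcal C_z=\{(\xi_z+u,0)+\varsigma\beta\nu_z:\ |u|\le c_2\varepsilon,\ 2\kappa\le\beta\le4\kappa\}$$
satisfies
$$H_{z,z'}(p_z)\ge\langle x,t_{z'}-t_z\rangle+c_2\varepsilon|z'-z|\qquad(z'\in J',\ |z'-z|\ge r/12). \tag{14}$$
These cylinders lie in a fixed ball of $\mathbb R^{n+1}$. Each has volume $c_3\varepsilon^n$, where $c_3>0$ is independent of $z$ and $j$.

**Part III.** Fix $\eta>0$. Let $q_z$ be the Taylor polynomial of order $k$ of $a_z$ at $p_z$, and put
$$J'_l=\big\{z\in J':|a_z(p)-q_z(p)|\le\eta|p-p_z|^k\text{ whenever }p\in U,\ |p-p_z|\le1/l\big\}.$$
These sets increase to $J'$. Fix $l$ such that the closure of $J_l'$ has measure at least $|J|/2$.

Consider the open balls of radius $r/12$ about the points of $\Lambda_j^\varsigma$. Each has volume $\theta_0r^n$, where $\theta_0$ depends only on $n$. By periodicity, the indicator of their union converges weak-$*$ in $L^\infty$ to $\theta_0$ as $j\to\infty$. Hence at least $(|J|/2-o(1))r^{-n}$ of the balls meet the closure of $J'_l$. Being open, they meet $J'_l$ itself.

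Discard the $O(r^{1-n})$ balls within distance $r$ of $\partial J$, and choose a point of $J'_l$ in each of the others. For large $j$ we obtain a set $\mathcal N\subset J'_l$ of centres, at mutual distances at least $5r/6$, with
$$\#\mathcal N\ge\tfrac14|J|\,r^{-n}. \tag{15}$$

Define $\delta$ by $6C_0\eta\delta^k=c_2\varepsilon$, with $C_0$ from Lemma 2.3. For large $j$ we have $\delta\le1/l$, and $U$ can be divided into at most $C(\eta/\varepsilon)^{s/k}$ closed cubes of diameter at most $\delta$. Here and below, $C$ is independent of $\eta$ and $j$.

Fix one such cube $Q$, and let $\mu_z$ be the average of $a_z$ over $Q$. Take distinct $z,z'\in\mathcal N$ with $p_z,p_{z'}\in Q$. On $Q$, the nonnegative function $H=H_{z,z'}=H_{z',z}$ differs from the polynomial $\langle t_{z'}-t_z,q_{z'}-q_z\rangle$ by at most $3\eta\delta^k|z'-z|$. Lemma 2.3 gives
$$H(p_z)+H(p_{z'})\le2C_0\langle t_{z'}-t_z,\mu_{z'}-\mu_z\rangle+c_2\varepsilon|z'-z|.$$
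For $x\in\mathcal C_z$ and $x'\in\mathcal C_{z'}$, two applications of (14) give
$$H(p_z)+H(p_{z'})\ge\langle t_{z'}-t_z,x-x'\rangle+2c_2\varepsilon|z'-z|.$$
Comparing the two estimates,
$$\big\langle t_{z'}-t_z,\ (2C_0\mu_{z'}+x')-(2C_0\mu_z+x)\big\rangle>0.$$
Thus the sets $2C_0\mu_z+\mathcal C_z$, for $z\in\mathcal N$ with $p_z\in Q$, are pairwise disjoint. By (11) they lie in a fixed ball, so there are at most $C\varepsilon^{-n}$ of them.

We sum over the cubes $Q$ and use $\alpha_*(n+s/k)=n$:
$$\#\mathcal N\le C\eta^{s/k}\varepsilon^{-n-s/k}=C\eta^{s/k}r^{-n}.$$
With (15), this gives $|J|\le4C\eta^{s/k}$ for every $\eta>0$, a contradiction. $\square$

We can now state the main result.

**Theorem 3.7.** *Let $n,s,k\ge1$ and $0<\alpha\le1$. The following statements are equivalent.*

*(i) $\alpha>nk/(nk+s)$.*

*(ii) For every $\psi\in C^{1,\alpha}$ positive on $I$, some program with $n+2$ objectives and $s$ real parameters satisfies $S_\psi\subset E_k$.*

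*(iii) For every such $\psi$, some finite-dimensional $C^1$ program with $n+2$ objectives and $s$ real parameters has properties (i)–(iii) of Theorem 3.4 at every weight of $S_\psi$.*

*Proof.* Theorem 3.4 shows that (i) implies (iii). A non-derivable map with a differentiable selection cannot be single-valued, so (iii) implies (ii). If $\alpha\le\alpha_*$, then $\sigma_{\alpha_*}\in C^{1,\alpha}$, and (ii) fails by Theorem 3.6. $\square$

**Corollary 3.8.** *For all $n,k\ge1$ there are a finite-dimensional $C^1$ program, with $n+2$ objectives and one real parameter, and a $C^1$ graph $S$ over $I$, such that properties (i)–(iii) of Theorem 3.4 hold at every weight of $S$. Moreover, $S$ meets every $C^2$ hypersurface and every d.c. hypersurface in a set of $n$-dimensional measure zero.*

*Proof.* Apply Theorem 3.4 to $\sigma_\alpha$ with $nk/(nk+1)<\alpha<1$. The assertion on $C^2$ hypersurfaces is Proposition 3.5(ii). In suitable linear coordinates $(x,\tau)$, a d.c. hypersurface has the equation $\tau=h_1(x)-h_2(x)$ with $h_1,h_2$ convex on $\mathbb R^n$. The convex function $\max\{h_1(x),h_2(x)+\tau\}$ is not differentiable at any of its points, so Proposition 3.5(iii) applies. $\square$

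**Remark 3.9.** In [3, Example 3.13] the attainable set is a plane parallel to $\operatorname{Ker}T$, so only one normalized weight has optimal solutions at all. Theorem 3.4 produces a whole hypersurface of exceptional weights, which has the largest dimension allowed by Theorem 3.2. Its data belong to the class $C^1$ used in [3]. We make no claim about the threshold for convex programs or for smoother data, although the obstruction of Theorem 3.6 applies to them as well.

The last example shows that neither the continuous selection nor the separability of $P$ can be omitted from Theorem 3.2.

**Example 3.10.** In both parts $Y=\mathbb R^2$, $T=(t,1)$ with $t>0$, $x=(u,w)\in\mathbb R\times P$ and $g(x,p)=w-p$.

(a) Let $P=\mathbb R$, $V=(0,\infty)$ and $f(u,w)=(\sin^2u,\,w\cos^2u)$. Then $\Phi_T(p)$ is $\{(0,p)\}$ for $p<t$, a segment for $p=t$, and $\{(1,0)\}$ for $p>t$. Every weight gives a multivalued map, and none gives a map with a continuous selection.

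(b) Let $P$ be a Hilbert space with orthonormal basis $(e_\tau)_{\tau\ge0}$, and let $V=\{p:\langle p,e_0\rangle>0\}$. For $\tau>0$ let $\chi_\tau\ge0$ be smooth, equal to one at $e_0+e_\tau$, and supported in the ball of radius $1/2$ about that point. These balls are uniformly separated. Put $f=(-u,f_2)$, where
$$f_2(u,w)=\frac{u^2}2+\frac12\sum_{\tau>0}\Big[(u-\tau-\chi_\tau(w))_+^2+(\tau-u-\chi_\tau(w))_+^2-(u-\tau)^2\Big].$$
Locally at most one bracket is nonzero, so $f$ is of class $C^1$. Where all the functions $\chi_{\tau'}$ with $\tau'\ne\tau$ vanish,
$$Tf(u,p)=(\tau-t)u-\tfrac12\tau^2+\tfrac12\big(|u-\tau|-\chi_\tau(p)\big)_+^2.$$
Hence $u=t+\sum_\tau\chi_\tau(p)\operatorname{sgn}(t-\tau)$, with $\operatorname{sgn}0=0$, is a minimizer. The minimum is $-t^2/2-\sum_\tau\chi_\tau(p)|t-\tau|$. Both are smooth in $p$, so $\Phi_T$ has a smooth selection. At $p=e_0+e_t$, every $u\in[t-1,t+1]$ is optimal. Therefore $E_k=(0,\infty)$ for every $k$.

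## References

[1] Tanino, T., Sensitivity analysis in multiobjective optimization. J. Optim. Theory Appl. 56, 479–499 (1988).

[2] Balbás, A., Fernández, F.J., Jiménez Guerra, P., On the envolvent theorem in multiobjective programming. Indian J. Pure Appl. Math. 26(11) (1995).

[3] García, F., Melguizo Padial, M.A., A natural extension of the classical envelope theorem in vector differential programming. J. Global Optim. 63(4), 757–775 (2015). Statement numbers refer to the preprint version.

[4] Zajíček, L., On the points of multiplicity of monotone operators. Comment. Math. Univ. Carolin. 19, 179–189 (1978).

[5] Zajíček, L., On the differentiation of convex functions in finite and infinite dimensional spaces. Czechoslovak Math. J. 29, 340–348 (1979).

[6] Alberti, G., On the structure of singular sets of convex functions. Calc. Var. Partial Differential Equations 2, 17–27 (1994).

[7] Fornasier, M., Klemenc, J., Scagliotti, A., Trade-off invariance principle for minimizers of regularized functionals. J. Optim. Theory Appl. 208(2) (2026).

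[8] Klemenc, J., Scagliotti, A., Trade-off invariance for weighted scalarizations in multi-objective optimization. arXiv:2606.24493 (2026).

[9] Topalova, H., Zlateva, N., Generic continuity of the perturbed minima of certain parametric optimization problems. arXiv:2410.09526 (2024).

[10] Moore, R.L., Concerning triods in the plane and the junction points of plane continua. Proc. Natl. Acad. Sci. USA 14, 85–88 (1928).

[11] Whitney, H., A function not constant on a connected set of critical points. Duke Math. J. 1, 514–517 (1935).

[12] Yomdin, Y., The geometry of critical and near-critical values of differentiable mappings. Math. Ann. 264, 495–515 (1983).

[13] Aubin, J.P., Frankowska, H., Set-Valued Analysis. Birkhäuser, Boston (1990).
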